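\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Integral Concurrent Learning: A One-Step Convergence Proof under
Finite Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral concurrent learning makes the tracking and parameter errors of a
fully actuated, linearly parametrized system decay exponentially when the
recorded data satisfy a finite excitation condition. The proof by Parikh,
Kamalapurkar, and Dixon treats two time intervals separately and applies a
general stability theorem on each. This note obtains the result from one
nonincreasing quantity, with no auxiliary theorem. A scalar example shows
that the exponent printed in their preprint is false in general, because a
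factor of one half is missing. The proof given here yields the largest
exponent that the gains and excitation constants can guarantee. It therefore
gives the corrected theorem, and it gives the printed one for all constants
for which that statement is true.
\end{abstract}

\begin{IEEEkeywords}
Adaptive Control, Parameter Estimation, Finite Excitation
\end{IEEEkeywords}

\section{Introduction\label{sec:intro}}

An adaptive controller can track a reference without ever identifying the
plant. In the classical theory \cite{Ioannou1996,Narendra1989}, a quadratic
Lyapunov function bounds both the tracking error and the parameter error, but
its derivative involves only the former. Exponential convergence of the
parameters is then obtained from persistent excitation, a hypothesis on the
entire future of the trajectory.

Concurrent learning (CL), due to Chowdhary and coauthors
\cite{Chowdhary2010,Chowdhary2013}, uses stored data to supply the missing
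negative term, so that excitation over a finite time suffices. Parikh,
Kamalapurkar, and Dixon \cite{Parikh2015} store integrals of the data, which
makes state derivatives unnecessary.\footnote{A journal version appeared as
\cite{Parikh2019}. The theorem numbers and the correction in this note refer
only to the preprint \cite{Parikh2015}.} Their main result,
\cite[Theorem~2]{Parikh2015}, is an exponential error bound valid from the
initial time. Its proof establishes boundedness up to the excitation time
through \cite[Theorem~4.18]{Khalil2002}, establishes decay afterwards through
\cite[Theorem~4.10]{Khalil2002}, and multiplies the two estimates. The same
division of the time axis appears in recent CL analyses, e.g.,
\cite{Thapa2026}. The argument closest to the present one is that of Pan, Pan,
and Yu \cite[Theorem~1]{Pan2015} for a related composite learning law. It also
has two stages, but it compares the Lyapunov function with its derivative term
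by term, a device that is borrowed below. Patil
\cite[Proposition~2]{Patil2026} describes the underlying dissipation identity
as the effect of a skew-symmetric coupling plus damping.

In this note, the excitation time is built into an integrating factor, so
that a single monotonicity statement covers the whole time axis. This removes
the preliminary boundedness theorem, both cited stability theorems, and the
joining of estimates. The Lyapunov function is the classical one, and the use
of a time-varying integrating factor is the idea behind Wa\.zewski's
inequality \cite{Wazewski1948}. The simplification thus consists of deleting
steps from an argument that was already short, and relative to \cite{Pan2015}
it consists of merging the two stages.

The bound in \cite[Theorem~2]{Parikh2015} cannot be proved exactly as printed.
Its exponent $\lambda_{1}$ is a decay rate for the Lyapunov function, which is
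quadratic in the errors, so the argument given there supports only
$\lambda_{1}/2$ for the errors themselves. Under the same hypotheses,
Section~\ref{sec:stability} proves the bound with an exponent
$\lambda_{\star}\geq\lambda_{1}/2$. Section~\ref{sec:examples}, which that
proof does not use, gives a counterexample to the printed bound and shows that
$\lambda_{\star}$ is optimal in the worst case over plants and recorded data.

\section{Control Objective\label{sec:objective}}

The setting is that of \cite{Parikh2015}. The plant is
\begin{equation}
\dot{x}=Y(x,t)\theta+u,\label{eq:plant}
\end{equation}
with state $x(t)\in\mathbb{R}^{n}$, input $u(t)\in\mathbb{R}^{n}$, known
regressor $Y:\mathbb{R}^{n}\times[0,\infty)\to\mathbb{R}^{n\times m}$, and
unknown constant $\theta\in\mathbb{R}^{m}$. Given a continuously
differentiable reference $x_{d}$ and an estimate $\hat{\theta}$, the goal is
to drive
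\[
e\triangleq x-x_{d},\qquad\tilde{\theta}\triangleq\theta-\hat{\theta}
\]
to zero. The controller and the integral CL update law are
\begin{align}
u & \triangleq\dot{x}_{d}-Y\hat{\theta}-Ke,\label{eq:control}\\
\dot{\hat{\theta}} & \triangleq\Gamma Y^{\top}e
+k_{CL}\Gamma\sum_{i=1}^{N}\mathcal{Y}_{i}^{\top}
\bigl(d_{i}-\mathcal{Y}_{i}\hat{\theta}\bigr),\label{eq:update}
\end{align}
where $K\in\mathbb{R}^{n\times n}$ and $\Gamma\in\mathbb{R}^{m\times m}$ are
symmetric positive definite and $k_{CL}>0$. For a window length $\Delta t>0$
and sample times $t_{i}\in[0,t]$, which may change with $t$, the stored data
are
\begin{align*}
\mathcal{Y}_{i} & \triangleq\int_{t_{i}-\Delta t}^{t_{i}}
Y(x(\tau),\tau)\,d\tau,\\
d_{i} & \triangleq x(t_{i})-x(t_{i}-\Delta t)
-\int_{t_{i}-\Delta t}^{t_{i}}u(\tau)\,d\tau
\end{align*}
if $t_{i}>\Delta t$, and both are zero otherwise. A \emph{solution} is a
locally absolutely continuous pair $(x,\hat{\theta})$ along which $Y$ is
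locally integrable and (\ref{eq:plant})--(\ref{eq:update}) hold almost
everywhere. Jumps in the stored data are therefore allowed.

Integrating (\ref{eq:plant}) over the $i$th window gives
$d_{i}=\mathcal{Y}_{i}\theta$, which holds trivially if $t_{i}\leq\Delta t$.
Hence, with the positive semidefinite matrix
$S(t)\triangleq\sum_{i=1}^{N}\mathcal{Y}_{i}^{\top}\mathcal{Y}_{i}$, the
errors satisfy
\begin{equation}
\dot{e}=Y\tilde{\theta}-Ke,\qquad
\Gamma^{-1}\dot{\tilde{\theta}}=-Y^{\top}e-k_{CL}S\tilde{\theta}.
\label{eq:errors}
\end{equation}

\section{Stability Analysis\label{sec:stability}}

Write $\eta\triangleq[e^{\top}\ \tilde{\theta}^{\top}]^{\top}$, let
$\|\cdot\|$ be the Euclidean norm, and let $\lambda_{\min}\{\cdot\}$ and
$\lambda_{\max}\{\cdot\}$ denote extreme eigenvalues. The excitation
hypothesis of \cite{Parikh2015} is the following.

\begin{assumption}\label{as:excitation}
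There are $\underline{\lambda}>0$ and $T>\Delta t$ such that
$\lambda_{\min}\{S(t)\}\geq\underline{\lambda}$ for all $t\geq T$.
\end{assumption}

Set $a\triangleq\lambda_{\min}\{K\}$, $b\triangleq k_{CL}\underline{\lambda}$,
and $\gamma\triangleq\lambda_{\min}\{\Gamma\}$. The constants used in
\cite{Parikh2015} are
\begin{align*}
\beta_{1} & \triangleq\tfrac{1}{2}\min\{1,\lambda_{\min}\{\Gamma^{-1}\}\},\\
\beta_{2} & \triangleq\tfrac{1}{2}\max\{1,\lambda_{\max}\{\Gamma^{-1}\}\},\\
\lambda_{1} & \triangleq\min\{a,b\}/\beta_{2}=2\min\{1,\gamma\}\min\{a,b\},
\end{align*}
and the exponent obtained here is
\[
\lambda_{\star}\triangleq\min\{a,\gamma b\}\geq\lambda_{1}/2.
\]

\begin{thm}\label{thm:main}
Let $\rho(t)\triangleq\lambda_{\star}\max\{t-T,0\}$. Every solution of
(\ref{eq:plant})--(\ref{eq:update}) that satisfies
Assumption~\ref{as:excitation} obeys, for all $t\geq0$,
\begin{equation}
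\|\eta(t)\|\leq\sqrt{\frac{\beta_{2}}{\beta_{1}}}\,
\|\eta(0)\|\exp(-\rho(t)).\label{eq:main}
\end{equation}
In particular, for every $\mu\in(0,\lambda_{\star}]$, including
$\mu=\lambda_{1}/2$, and for all $t\geq0$,
\begin{equation}
\|\eta(t)\|\leq\frac{\beta_{2}}{\beta_{1}}\exp(\mu T)\,
\|\eta(0)\|\exp(-\mu t).\label{eq:form}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $V\triangleq\frac{1}{2}e^{\top}e
+\frac{1}{2}\tilde{\theta}^{\top}\Gamma^{-1}\tilde{\theta}$. Along
(\ref{eq:errors}) the terms $\pm e^{\top}Y\tilde{\theta}$ cancel, and almost
everywhere
\begin{equation}
\dot{V}=-e^{\top}Ke-k_{CL}\tilde{\theta}^{\top}S\tilde{\theta}
\leq-2\dot{\rho}V,\label{eq:dissipation}
\end{equation}
because $\dot{\rho}=0$ before $T$, while $K\succeq\lambda_{\star}I$ and
$k_{CL}S\succeq bI\succeq\lambda_{\star}\Gamma^{-1}$ after $T$. The locally
absolutely continuous function $\exp(2\rho)V$ is therefore nonincreasing, so
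\begin{align*}
\beta_{1}\|\eta(t)\|^{2}\leq V(t) & \leq V(0)\exp(-2\rho(t))\\
 & \leq\beta_{2}\|\eta(0)\|^{2}\exp(-2\rho(t)).
\end{align*}
This is (\ref{eq:main}). Since $\rho(t)\geq\mu(t-T)$ and
$\beta_{2}\geq\beta_{1}$, (\ref{eq:form}) follows.
\end{IEEEproof}

\begin{rem}
As in \cite{Parikh2015}, Assumption~\ref{as:excitation} concerns a solution on
$[0,\infty)$, and $T$ and $\underline{\lambda}$ may depend on that solution.
Solutions exist on $[0,\infty)$ if, for instance, $Y$ is continuous and
locally Lipschitz in $x$ and the sample times change finitely often on bounded
intervals. Indeed, between changes the closed loop is an ordinary differential
equation, and the identity in (\ref{eq:dissipation}), which needs no
excitation, gives $\dot{V}\leq0$ and so excludes finite escape.
\end{rem}

\section{Examples\label{sec:examples}}

The statement printed as \cite[Theorem~2]{Parikh2015} is (\ref{eq:form}) with
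$\mu=\lambda_{1}$. To see that it can fail, take the scalar plant
$\dot{x}=\theta+u$ with $N=1$ and $K=\Gamma=k_{CL}=\Delta t=1$. Let $t_{1}=0$
for $t<2$ and $t_{1}=2$ for $t\geq2$. Then $S$ jumps from $0$ to $1$ at time
$2$, so Assumption~\ref{as:excitation} holds with $T=2$ and
$\underline{\lambda}=1$. Here $\beta_{1}=\beta_{2}=\frac{1}{2}$ and
$\lambda_{1}=2$. Since $\dot{V}=-e^{2}-S\tilde{\theta}^{2}\geq-2V$,
\[
\|\eta(t)\|\geq\|\eta(0)\|\exp(-t).
\]
The printed upper bound is $\|\eta(0)\|\exp(4-2t)$, which is violated for
every $t>4$ and every $\eta(0)\neq0$.

The next construction determines the best exponent for arbitrary gains. It
requires $Nn\geq m$, which Assumption~\ref{as:excitation} already forces
because $S$ has rank at most $Nn$.

\begin{thm}\label{thm:sharp}
Fix $n,m,N$ with $Nn\geq m$, gains $K,\Gamma,k_{CL}$ as in
Section~\ref{sec:objective}, and constants $T>\Delta t>0$ and
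$\underline{\lambda}>0$. There are a smooth bounded regressor, sample times,
and a solution satisfying Assumption~\ref{as:excitation} such that
\begin{equation}
\|\eta(t)\|=\exp(-\lambda_{\star}(t-T)),\quad\forall t\geq T.
\label{eq:attained}
\end{equation}
Consequently, for $\mu>0$, (\ref{eq:form}) holds for all plants, sample times,
and solutions satisfying Assumption~\ref{as:excitation} with these constants
if and only if $\mu\leq\lambda_{\star}$.
\end{thm}

\begin{IEEEproof}
Split $\sqrt{\underline{\lambda}}\,[I_{m}\ 0]^{\top}\in\mathbb{R}^{Nn\times m}$
into row blocks $B_{1},\dots,B_{N}\in\mathbb{R}^{n\times m}$, so that
$\sum_{i}B_{i}^{\top}B_{i}=\underline{\lambda}I$. Choose distinct
$s_{1},\dots,s_{N}$ in $(\Delta t,\min\{T,2\Delta t\})$ and a smooth
$G:\mathbb{R}\to\mathbb{R}^{n\times m}$ that vanishes outside $(\Delta t,T)$
and has $G(s_{i})=B_{i}$. Put $Y(x,t)\triangleq\dot{G}(t)$, and let $t_{i}=0$
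for $t<s_{i}$ and $t_{i}=s_{i}$ for $t\geq s_{i}$. For $t\geq T$ we then have
$Y=0$ and $\mathcal{Y}_{i}=G(s_{i})-G(s_{i}-\Delta t)=B_{i}$. Thus
$S=\underline{\lambda}I$ there, and (\ref{eq:errors}) reduces to
\[
\dot{\eta}=-D\eta,\qquad D\triangleq\operatorname{diag}(K,b\Gamma).
\]
The least eigenvalue of $D$ is $\lambda_{\star}$. Let $v$ be a corresponding
unit eigenvector.

Since $Y$ and $S$ do not depend on the state, (\ref{eq:errors}) is a linear
system with bounded, piecewise continuous coefficients, and it has a solution
on $[0,\infty)$ with $\eta(T)=v$. For any $\theta$ and $x_{d}$, put
$x=x_{d}+e$ and $\hat{\theta}=\theta-\tilde{\theta}$, and define $u$ by
(\ref{eq:control}). Then (\ref{eq:plant}) holds, hence
$d_{i}=\mathcal{Y}_{i}\theta$, and hence (\ref{eq:update}) holds. This
solution satisfies (\ref{eq:attained}), which contradicts (\ref{eq:form}) for
large $t$ whenever $\mu>\lambda_{\star}$. The case $\mu\leq\lambda_{\star}$ is
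Theorem~\ref{thm:main}.
\end{IEEEproof}

The printed statement is therefore true exactly for those constants with
$\lambda_{1}\leq\lambda_{\star}$, and Theorem~\ref{thm:main} proves it for all
of them. This condition reads $2\min\{a,b\}\leq\min\{a,\gamma b\}$ if
$\gamma\geq1$ and $2\gamma\min\{a,b\}\leq\min\{a,\gamma b\}$ if $\gamma\leq1$.
It holds precisely when
\[
\bigl(\gamma\geq2\text{ and }a\geq2b\bigr)\quad\text{or}\quad
\bigl(\gamma\leq\tfrac{1}{2}\text{ and }b\geq2a\bigr).
\]

\section{Conclusion\label{sec:conclusion}}

For the plant (\ref{eq:plant}) under finite excitation, exponential
convergence of integral CL follows from the monotonicity of $\exp(2\rho)V$
alone. Passing between $V$ and the error norm only once shortens the proof and
lowers the prefactor from $\beta_{2}/\beta_{1}$ to its square root. The
resulting exponent,
$\min\{\lambda_{\min}\{K\},k_{CL}\underline{\lambda}\,\lambda_{\min}\{\Gamma\}\}$,
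is the best that the gains and excitation constants can guarantee, and it
corrects the one printed in \cite{Parikh2015}.

\end{document}
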